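# THE ARITHMETIC COST OF FINITE CONVERGENCE FOR AFFINE VARIATIONAL INEQUALITIES OVER POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the work needed to solve exactly an affine variational inequality with real data, not assumed monotone, over a polytope in $R^n$ given by $O(n)$ inequalities and one vertex. Every deterministic algorithm needs $\Omega(n^3)$ arithmetic operations and comparisons in the worst case, so the problem is strictly harder than a system of linear equations. Conversely, $O(n^3)$ Newton-type linear subproblems, and hence $O(n^6)$ operations on the data, suffice if the combinatorial work of choosing index sets is not charged. Both operation bounds also hold for Nash equilibria of $n\times n$ bimatrix games. The number of sign tests of polynomial degree needed to find the index set of a solution is $\Theta(n^3)$.

Newton methods for the nonsmooth equation formulations of an affine variational inequality problem (VIP) repeatedly guess the active constraints and solve the subproblem determined by the guess [1,2]. Chen [3] observed that one subproblem with the right index sets returns an exact solution. He deduced finite convergence whenever the iterates converge to a b-regular solution (see also [4]), and noted that few iterations are usual in practice. His argument does not say what it costs to reach the right index sets, or whether the VIP is really harder than its linear subproblems. For linear programs, a polynomial bound in the dimensions alone was obtained by OpenAI in 2026 (see [5]). Recent bounds for linear complementarity problems (LCP) with sufficient matrices are in [6]. The general VIP is PPAD-hard [7], and complementary pivoting can take exponentially many steps [8]. Neither fact gives an unconditional bound for all algorithms, and query or communication bounds such as [9] stop at the input size $n^2$.

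This note treats the question in the algebraic computation tree model [10]. We prove a cubic lower bound, although a solution always exists and, on the hard instances, can be checked in $O(n^2)$ operations. We also prove a polynomial upper bound without monotonicity or regularity. To our knowledge, neither a superquadratic lower bound nor a polynomial upper bound was known for this problem or for bimatrix games. The closest lower bounds [10–12] concern decision problems. The closest upper bounds require the data to enter linearly [13], or use tests of exponential degree [14]. Our rule for choosing index sets can be evaluated in polynomial space. We do not claim that it runs in polynomial time.

Let $f(x)=Ax+a$ and $S=\{x\in R^n: Bx\le b\}$, where $B$ has $m$ rows and equations are written as pairs of inequalities. The VIP asks for $x\in S$ with

$$(y-x)^Tf(x)\ge 0\qquad\text{for all } y\in S. \tag{1}$$

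We assume that the last $n$ constraints, indexed by $\alpha^0$, have a nonsingular matrix $B_0$ and define a vertex of $S$. The instance is *admissible* if, in addition, $S$ is bounded.

We use the Minty-map formulation. With $z^+=\max\{z,0\}$ and $z^-=\min\{z,0\}$, a vector $x$ solves (1) exactly when

$$H(x,z)=\begin{pmatrix} f(x)+B^Tz^+\\ b-Bx+z^-\end{pmatrix}$$

vanishes for some $z$. Put $u=z^+$, $s=-z^-$ and $c=B_0^T\mathbf 1$. As in [15,16], we allow a residual $tc$ and break ties by a symbolic parameter $\delta>0$:

$$Ax+a+(\delta,\dots,\delta^n)^T+B^Tu=tc,\qquad Bx+s=b+(\delta^{n+1},\dots,\delta^{n+m})^T. \tag{2}$$

An index set $\alpha\subseteq\{1,\dots,m\}$ selects the affine piece on which $s_j=0$ for $j\in\alpha$ and $u_j=0$ for $j\notin\alpha$. The remaining unknowns are $x$ and

$$w_0=t,\qquad w_j=u_j\ \ (j\in\alpha),\qquad w_j=s_j\ \ (j\notin\alpha).$$

**SUBPROBLEM $(\alpha,i)$,** $0\le i\le m$. *Set $w_i=0$ in the piece $\alpha$ of (2). If the resulting square system is singular, the answer is "singular". Otherwise the solutions of (2) on this piece form a line $(\bar x,\bar w)+\tau(x',w')$ with $\bar w_i=0$ and $w'_i=1$. The answer consists of the signs of the components of $w'$ and, for all small $\delta>0$, of $\bar w$.*

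An answer is *feasible* if $\bar w\ge0$. Each $\bar w_j$ with $j\ne i$ is a nonzero polynomial in $\delta$, because no row of an inverse matrix vanishes. A subproblem costs $O(m^3)$ operations. For $i=0$ and $\delta=0$ it is the linear case of Subproblem 2 in [3]. If $(\alpha,0)$ is feasible, letting $\delta\to0$ gives a solution of (1).

**ALGORITHM 1.**

Step 0. *(Initialization) Start with an empty list of answers.*

Step 1. *(Index Sets) Choose $(\alpha,i)$ by a deterministic rule that depends only on $n$, $m$ and the list.*

Step 2. *(Subproblem) Solve Subproblem $(\alpha,i)$ and add its answer to the list.*

Step 3. *(Termination Test) If $i=0$ and the answer is feasible, return $\bar x$ at $\delta=0$. Otherwise go to Step 1.*

A *table* assigns an answer to every subproblem. It need not come from an instance.

**CONDITION 1.** *Any two entries of the table are the true answers for some admissible instance, which may depend on the two entries.*

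Proposition 1 below shows that such a table has a feasible entry $(\alpha,0)$. We combine this with the halving method of learning theory [17,18] and a count of sign vectors, of the kind made for P-matrix LCPs in [19].

**THEOREM 1.** *There is a rule with which Algorithm 1 solves every admissible instance in $O(n^2m\log(em/n))$ iterations.*

PROOF. Subproblems with $|\alpha|>n$ are singular. By Cramer's rule, the answer to any other subproblem is determined by the signs of a list of $O(m^2)$ polynomials of degree at most $n+m$ in the data. These are the determinant, the numerators of $w'$, and the coefficients in $\delta$ of the numerators of $\bar w$. Altogether there are $O(m^3)(em/n)^n$ polynomials in $O(nm)$ variables. Call their sign vector the *signature* of the instance.

A family of $k$ polynomials of degree at most $d$ in $V$ variables has at most $(O(kd))^V$ sign vectors [20]. Hence the set $\mathcal T$ of signatures of admissible instances satisfies

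$$\log_2|\mathcal T|=O(n^2m\log(em/n)). \tag{3}$$

The *candidates* are the members of $\mathcal T$ that agree with the answers received so far. If some subproblem has no answer shared by more than half of the candidates, choose it. Otherwise the majority answers form a table. This table satisfies Condition 1, since two majorities intersect. In that case choose a subproblem $(\alpha,0)$ whose majority answer is feasible.

In both cases the algorithm stops or at most half of the candidates survive. The true signature always survives, so there are at most $1+\log_2|\mathcal T|$ iterations. ∎

It remains to check that the parity argument of complementary pivoting [15] needs only two subproblems at a time.

**PROPOSITION 1.** *Every table satisfying Condition 1 has a feasible entry $(\alpha,0)$.*

PROOF. We first record four facts about an admissible instance.

(a) If $i\ge1$ and $(\alpha,i)$ is feasible, so is $(\alpha\triangle\{i\},i)$. Indeed, the two square systems coincide.

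(b) If $(\alpha,i)$ and $(\alpha,j)$ are feasible and $i\ne j$, their directions $w'$ have opposite signs. Their points are the two ends of the segment on which $w\ge0$.

(c) The subproblem $(\alpha^0,j)$ is nonsingular exactly for $j\in C_0=\alpha^0\cup\{0\}$. Its direction is positive on $C_0$, and $\bar w$ is positive outside $C_0$. To see this, note that on this piece $x$ equals the perturbed vertex $x^0(\delta)$, and $u_{\alpha^0}-t\mathbf 1$ is constant. The other slacks are positive because their constraints carry lower powers of $\delta$.

(d) If $(\alpha,i)$ is feasible and $w'\ge0$, then $\alpha=\alpha^0$. Indeed, $Bx'\le0$ gives $x'=0$ by boundedness. Hence $s'=0$ and $B_\alpha^Tu'_\alpha=t'c$. The rows of $B_\alpha$ are independent and $w'\neq0$, so $t'>0$. Thus $\bar x$ maximizes $c^Tx$ over the perturbed polytope. The only maximizer is $x^0(\delta)$, so $\alpha\subseteq\alpha^0$. Now $c=B_0^T\mathbf 1$ forces $u'_{\alpha^0}=t'\mathbf 1$, and therefore $\alpha=\alpha^0$.

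Turn to the table and fix $\alpha$. Let $N_j$ be the set of negative components of $\bar w$ in the entry $(\alpha,j)$. Suppose that $C\neq\emptyset$ and that, for each $j\in C$, this entry is nonsingular, its direction is positive on $C$, and $N_j\subseteq C$. We claim that one of these entries is feasible.

Choose $j\in C$ with $|N_j|$ least. If $l\in N_j$, take an instance realizing the entries $(\alpha,j)$ and $(\alpha,l)$. In passing from the first point to the second, $w_l$ increases, and hence so does every component in $C$. This gives $N_l\subseteq N_j\setminus\{l\}$, a contradiction. So $N_j=\emptyset$, as claimed.

By (b), (c) and the claim, $\alpha^0$ has exactly one feasible entry. Any other $\alpha$ has at most two, because three nonzero sign vectors cannot be pairwise opposite. Suppose it has one, say $(\alpha,i)$, and let $C$ be the set on which its direction is negative. By (d), $C\ne\emptyset$. For $j\in C$, take an instance realizing $(\alpha,i)$ and $(\alpha,j)$. There the second subproblem is nonsingular, its point is reached from the first by a positive step, and its direction is reversed. So the claim applies and gives a second feasible entry.

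The total number of feasible entries is therefore odd. Those with $i\ge1$ are paired by (a), so some feasible entry has $i=0$. ∎

We now turn to lower bounds. They apply to algorithms that use the numerical data in any way.

**DEFINITION 1.** *A computation tree is a finite tree whose internal nodes either apply $+,-,\times,/$ to data, real constants and earlier results, or branch on the sign of a result. Each leaf lists results that form a solution. A decision tree of degree $D$ has only branching nodes, which may test any polynomial of degree at most $D$ in the data. Each of its leaves names an index set $\alpha$ for which the system $(\alpha,0)$ is nonsingular and, at $\delta=0$, gives a solution.*

For fixed dimensions, a deterministic algorithm that uses at most $T$ arithmetic operations and comparisons unfolds into a computation tree of depth $O(T)$.

**THEOREM 2.** *A computation tree that solves every VIP over the simplex $\{x\in R^n: x\ge0,\ \mathbf 1^Tx\le1\}$ has depth $\Omega(n^3)$. The same holds for decision trees whose degree is bounded by a fixed polynomial in $n$.*

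The proof hides a path in a graph with $\Theta(n^2)$ arcs. Each arc is controlled by one entry of $A$, and its status changes $2^{\Theta(n)}$ times as that entry varies.

Let $\nu$ be large and $N=\nu^2$. Consider the graph on $(\mathbb Z/\nu)^2$ generated by the four maps

$$(i,j)\mapsto(i+2j,j),\quad(i+2j+1,j),\quad(i,j+2i),\quad(i,j+2i+1)$$

and their inverses. It has $P=8N$ arcs, two for each edge. Its second eigenvalue is at most $5\sqrt2$ [21, Section 8]. Consequently, at least $|U|/3$ edges leave every set $U$ of at most $N/2$ vertices.

Number the vertices $1,\dots,N$ lexicographically. A marking of the arcs is *valid* if the marked arcs form a simple directed path, possibly of length zero, that starts at vertex 1.

**PROPOSITION 2.** *Suppose a deterministic procedure queries the marks of arcs and, for every valid marking, names two vertices, one of which ends the path. Then it makes at least $N/9$ queries on some valid marking.*

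PROOF. An adversary maintains a connected component $U$ of the graph of unqueried edges. It also maintains a path from vertex 1 that meets $U$ only in its last vertex. Initially $U$ is the whole graph.

When an arc is queried, its edge is deleted. If $U$ splits, a largest part is kept. If the end of the path lies in the other part, the path is extended through that part and across the deleted edge. The query is then answered according to the path.

At all times, the path can be extended through unqueried edges to any vertex of $U$. So the procedure cannot stop before $|U|\le2$. At the first moment when $|U|\le2N/3$, we also have $|U|\ge N/3$. At least $N/9$ edges then leave $U$, and all of them have been queried. ∎

Let $\Lambda(\xi)=2\xi-4(\xi-\frac12)^+$ be the tent map. On $[0,1]$ its $j$-th iterate is $\Lambda^j(\xi)=2\,\mathrm{dist}(2^{j-1}\xi,\mathbb Z)$. Put $\psi=\Lambda^{\nu+1}-\frac12$, and let $Z\subset(0,1)$ consist of the $2^\nu$ points at which $\psi$ changes from negative to positive.

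A vector $\theta\in[0,1]^P$ marks the arcs $e$ with $\psi(\theta_e)>0$. We call $\theta$ *valid* if this marking is valid and no $\psi(\theta_e)$ is zero. The next construction adapts the usual encodings of paths by fixed points [22,23] and of circuits by equilibria [7,24]. The point is that it needs only $O(\nu)$ variables.

**PROPOSITION 3.** *There is a VIP over the simplex of dimension $O(\nu)$, with data affine in $\theta$, that has the following property. If $\theta$ is valid, then $O(\log\nu)$ comparisons between constants and coordinates of any solution yield two vertices, one of which ends the marked path.*

PROOF. Let $r$ be the end of the path.

*A planar labelling.* Divide $[0,N]^2$ into the squares $Q_{pq}=[p-1,p]\times[q-1,q]$. Give each integer point an angle modulo 1: the origin gets $1/4$, the rest of the bottom side gets $1/2$, and all other points get $3/4$.

Give each oriented unit edge an increment equal to the difference of these numbers, with one exception: the edge from $(0,0)$ to $(0,1)$ gets $-1/2$. Reversing an edge changes the sign of its increment. The counterclockwise sum of increments, or *circulation*, is then 1 around $Q_{11}$ and 0 around every other square.

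For each marked arc $p\to q$, walk horizontally from $Q_{pp}$ to $Q_{qp}$ and then vertically to $Q_{qq}$. At every edge crossed, change the increment by $\pm1$ so that one unit of circulation passes to the square being entered. Afterwards only $Q_{rr}$ has nonzero circulation. The sides of $Q_{pq}$ are affected only by arcs with tail $q$ or head $p$. There are at most 16 such arcs, and at most two are marked. Hence all increments have absolute value at most $5/2$.

On each square other than $Q_{rr}$, lift the corner angles to real numbers with these increments and interpolate bilinearly. Modulo 1, the interpolants agree on common sides and define a function $\Phi$.

Now magnify the picture by 32, put $L=32N$, and label the grid $\{0,\dots,L\}^2$. Points of $Q_{rr}$ get the label $0$. Any other point gets $\mathbf e_1$, $\mathbf e_2$, $-\mathbf e_1$ or $-\mathbf e_2$ according as $\Phi$ lies, modulo 1, in

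$$[-\tfrac18,\tfrac18),\qquad[\tfrac18,\tfrac38),\qquad[\tfrac38,\tfrac58)\qquad\text{or}\qquad[\tfrac58,\tfrac78).$$

The labelling has three properties.

(i) Grid points at sup-distance 1 never have opposite nonzero labels. They lie in a common square, so their angles differ by at most $5/32<1/4$.

(ii) No boundary label points outward. On the bottom, left, right and top sides, $\Phi$ lies in $[\frac14,\frac12]$, $[-\frac14,\frac14]$, $[\frac12,\frac34]$ and $\{\frac34\}$, respectively.

(iii) The label of a point depends on the marks of at most 64 arcs. Boolean circuits of size $(\log\nu)^{O(1)}$ compute the addresses of these arcs from the binary digits of the point, and the label from the digits and the marks. This follows from the explicit description above, which involves only arithmetic on numbers with $O(\log\nu)$ digits.

*A small piecewise affine circuit.* A *gate* takes the positive part of an affine function of an input $y\in[0,L]^2$ and of earlier gates. Binary minima, and Boolean operations on $\{0,1\}$, cost $O(1)$ gates each. For each parity class $\sigma\in\{0,1\}^2$ we build the following.

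First, $O(\log\nu)$ tent maps give

$$\omega_\sigma(y)=\min_{l=1,2}\big(\tfrac23-\mathrm{dist}(y_l,\sigma_l+2\mathbb Z)\big)^+ .$$

If $\omega_\sigma(y)>0$, exactly one grid point $g_\sigma$ of class $\sigma$ has sup-distance less than $2/3$ from $y$. In that case $\xi=(y_l-\sigma_l+1)/2$ is at least $1/6$ from the integers. The binary digits of $\lfloor\xi\rfloor$ are extracted from the top down. Digit $j$ equals

$$\big(6(\xi-2^j)\big)^+-\big(6(\xi-2^j)-1\big)^+,$$

and $2^j$ times this digit is then subtracted from $\xi$. We obtain the digits of $g_\sigma$ and, by (iii), 64 addresses, with repetitions if necessary.

Next, arrange $\theta$ as an $8\nu\times\nu$ array. For a given address, the indicators $\chi_i$ of its row and $\chi'_j$ of its column cost one gate each. The addressed entry equals

$$\sum_{i=1}^{8\nu}\Big(\sum_{j=1}^{\nu}\theta_{ij}\chi'_j+\chi_i-1\Big)^+ .$$

This is the only place where $\theta$ occurs. Applying $\psi$ to the 64 addressed entries gives numbers $\psi_1,\dots,\psi_{64}$, at a total cost of $O(\nu)$ gates.

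Finally, for each $\tau\in\{\pm1\}^{64}$ form

$$\kappa_{\sigma\tau}=\big(\min\{\omega_\sigma,\tau_1\psi_1,\dots,\tau_{64}\psi_{64}\}\big)^+ .$$

For each nonzero label $\ell$, let a gate $h_{\sigma\tau\ell}$ indicate whether the Boolean circuit of (iii) returns $\ell$ when the marks are $\tau$. Put

$$d(y)=\sum_{\sigma,\tau,\ell}\min\{\kappa_{\sigma\tau},h_{\sigma\tau\ell}\}\,\ell .$$

Classes with $\omega_\sigma=0$ contribute nothing, since gates are nonnegative. Thus, for valid $\theta$, the vector $d(y)$ is a combination with positive coefficients of the labels of all grid points at sup-distance less than $2/3$ from $y$. The whole circuit has $O(\nu)$ gates.

*The VIP.* Close the circuit by the equations

$$\xi_l=(y_l+d_l)^+,\qquad \xi'_l=(y_l+d_l-L)^+,\qquad y_l=(\xi_l-\xi'_l)^+,\qquad l=1,2. \tag{4}$$

Collect $y$ and all gates in a vector $X$. The entire system reads $X=G(X)^+$ for an affine map $G$. Take $f(X)=X-G(X)$ on $\{X\ge0,\ \mathbf 1^TX\le\rho\}$.

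A solution of this VIP satisfies $X=(G(X)-\mu\mathbf 1)^+$, where $\mu\ge0$ is the multiplier of the constraint $\mathbf 1^TX\le\rho$. Whatever $\mu$ is, $\xi_l-\xi'_l\le L$, and so $0\le y_l\le L$. By induction along the circuit, all gates are bounded independently of $\mu$, $\rho$ and $\theta\in[0,1]^P$. Choose $\rho$ larger than the sum of all these bounds. Then $\mu=0$, and (4) says that $y$ is the projection of $y+d(y)$ onto $[0,L]^2$.

Let $g$ be a grid point nearest to $y$. If its label were $\mathbf e_l$, then (i) would give $d_l(y)>0$. Hence $y_l=g_l=L$, contrary to (ii). The label $-\mathbf e_l$ is excluded in the same way. So $g\in Q_{rr}$, which leaves at most two possibilities for $r$. The point $g$ is found from $y$ by bisection. Dividing $X$ by $\rho$ gives the required simplex. ∎

We now use leading monomials and the degree of a gradient map, a technique developed for decision problems in [11,12]. Two standard facts are needed.

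- If a polynomial can be computed with $k$ nonscalar multiplications, then it and its gradient can be computed with $3k$ [25].
- A square polynomial system that can be computed with $k$ nonscalar multiplications has at most $2^k$ nonsingular solutions [26, Chapter 8]. This is Bézout's inequality, after a variable is introduced for each product.

PROOF OF THEOREM 2. Choose $\nu=\Theta(n)$ so that Proposition 3 uses at most $n$ variables, and pad its circuit with zero gates. Restrict a computation tree of depth $T$ to these instances and append the comparisons of Proposition 3. Remove divisions by carrying numerators and denominators separately. The result is a tree of depth $T'=O(T+\log n)$ that tests polynomials in $\theta$. For valid $\theta$ it names two vertices, one of which ends the marked path.

For a branch $\pi$ from the root to a leaf, let $F_\pi$ be the product of its tests that are not identically zero. There are at most $3^{T'}$ branches, and each $F_\pi$ can be computed with at most $T'$ multiplications.

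Fix an integer $\Delta\ge2$ greater than the degrees of all $F_\pi$. Number the arcs $1,\dots,P$, and give variable $e$ the weight $\Delta^e$. For $\zeta\in Z^P$, expand a test or a product $F_\pi$ in powers of $\theta-\zeta$. Its monomials have distinct weights. Call the one of least weight the *leading term at $\zeta$*. The leading term of a product is the product of the leading terms.

Fix $\zeta$. For a valid marking, written as $\epsilon\in\{\pm1\}^P$ with $+1$ on the marked arcs, consider

$$\theta_e=\zeta_e+\epsilon_e\eta^{\Delta^e},\qquad e=1,\dots,P.$$

For small $\eta>0$, this vector is valid and has marking $\epsilon$, and every nonzero test has the sign of its leading term. We can therefore follow the tree by querying only the marks of the variables that occur in leading terms. Proposition 2 now gives a branch $\pi(\zeta)$ such that the set $E(\zeta)$ of variables in the leading term of $F_{\pi(\zeta)}$ at $\zeta$ satisfies

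$$|E(\zeta)|\ge N/9 .$$

Classify the $2^{\nu P}$ points $\zeta\in Z^P$ by $\pi(\zeta)$, by $E(\zeta)$, and by their coordinates outside $E(\zeta)$. The number of classes is at most

$$3^{T'}\,2^P\,2^{\nu(P-N/9)}. \tag{5}$$

We show that each class has at most $8^{T'}$ members. Fix a class, with branch $\pi$ and variable set $E$, and write $F=F_\pi$. Set $\theta_e=\zeta_e+\eta^{\Delta^e}$ for $e\notin E$, and consider the system

$$\frac{\partial F}{\partial\theta_e}=\eta^{-\Delta^e}F,\qquad e\in E. \tag{6}$$

This system is the same for all members of the class. For a member $\zeta$, substitute $\theta_e=\zeta_e+\eta^{\Delta^e}v_e$ for $e\in E$. Then

$$F=\eta^k\Big(\lambda\prod_{e\in E}v_e^{k_e}+\eta\,\tilde F(v,\eta)\Big),$$

where $\lambda\ne0$, every $k_e\ge1$, and $\tilde F$ is a polynomial. System (6) becomes $\partial F/\partial v_e=F$. After division by $\eta^k$, its value at $\eta=0$ is

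$$\lambda\Big(\prod_{j\in E}v_j^{k_j}\Big)\Big(\frac{k_e}{v_e}-1\Big)=0,\qquad e\in E,$$

which has the nonsingular solution $v_e=k_e$. By the implicit function theorem, (6) has a nonsingular solution that tends to $\zeta_E$ as $\eta\to0$.

For one sufficiently small $\eta$, the members of the class thus give distinct nonsingular solutions of (6). This system can be computed with $3T'$ nonscalar multiplications, so there are at most $8^{T'}$ members. Together with (5), this gives

$$24^{T'}\ge2^{\nu N/9-P}=2^{\nu^3/9-8\nu^2}.$$

Hence $T=\Omega(n^3)$.

For a decision tree, the appended comparisons have degree $O(n)$ by Cramer's rule. We may assume $T\le n^3$, so that $\deg F=n^{O(1)}$. Bézout's inequality then bounds each class by $2^{O(n^2\log n)}$, and (5) again gives $T=\Omega(n^3)$. ∎

Nonsingular linear systems of order $n$ can be solved in $O(n^{2.38})$ operations [26]. So Theorem 2 separates the VIP from its linear subproblems. It also limits the iteration count. Consider any deterministic method whose iterations consist of $O(1)$ such systems of order $O(n)$ and $O(n^2)$ further operations. If it solves all VIPs over the simplex exactly, it needs $\Omega(n^{0.62})$ iterations on some of them.

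For decision trees, the cubic order is exact when $m=O(n)$.

**THEOREM 3.** *There is a decision tree of degree $O(m^3)$ and depth $O(n^2m\log(em/n))$ that solves all admissible instances.*

PROOF. We keep the candidates of Theorem 1, now restricted by the outcomes of tests. Let $p_1,\dots,p_k$, with $k=O(m^2)$, be the list of polynomials of a subproblem. We test products of sublists, as in [14], and the polynomials

$$\sum_{j\in J}p_j^2\qquad\text{and}\qquad\sum_{J\in\mathcal J}\ \prod_{j\notin J}p_j^2 .$$

Here $\mathcal J$ is an initial segment of a fixed ordering of the subsets of $\{1,\dots,k\}$ by nondecreasing size. The last polynomial is nonzero exactly when the zero set $\{j:p_j=0\}$ belongs to $\mathcal J$. All these tests have degree $O(m^3)$, and the signature determines their outcomes.

Call a test *balanced* if no outcome retains more than $19/20$ of the candidates. We claim that a balanced test exists whenever some list has no sign vector shared by more than half of the candidates. If no zero set has share above $4/5$, some initial segment has share between $1/10$ and $9/10$, and its test is balanced. Otherwise one zero set has share above $4/5$. With probability above $\frac45\cdot\frac3{10}$, two independent random candidates both have this zero set but have different sign vectors. A random product of the nonvanishing $p_j$ separates such a pair with probability $1/2$. So some product separates two random candidates with probability above $1/10$, and it must be balanced.

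Perform balanced tests while they exist. When none exists, every list has a majority sign vector. Proposition 1 then gives a subproblem $(\alpha,0)$ whose majority sign vector $\sigma$ is feasible. We try to verify $\sigma$. Two tests check its zero set. After that, repeatedly test a product that separates $\sigma$ from at least half of the remaining candidates whose vector differs from $\sigma$. Such a product exists by averaging.

If all outcomes agree with $\sigma$, then $\sigma$ is verified after $O(\log|\mathcal T|)$ tests, and the tree returns $\alpha$. If the first disagreement occurs at the $j$-th test of the attempt, the number of candidates has fallen by a factor of at least $2^{\max\{1,j-2\}}$, and we resume the search for balanced tests. The total number of tests is therefore $O(\log|\mathcal T|)$, and (3) completes the proof. ∎

The operation bounds carry over to games.

**COROLLARY 1.** *The least depth of a computation tree that finds an exact Nash equilibrium of every real $n\times n$ bimatrix game is $\Omega(n^3)$ and $O(n^6)$.*

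PROOF. Equilibria are the solutions of a VIP over a product of two simplices, for which a vertex is known. Theorem 1 solves it with $O(n^3)$ subproblems of cost $O(n^3)$ each. The rule is built into the tree.

For the lower bound we use imitation games [27]. Given a VIP over the simplex in $R^{n-1}$, put $y=(x,1-\mathbf 1^Tx)$. With $O(n^2)$ operations, form the matrix $M$ for which $My=(f(x),0)$. Let the first player choose $p$ to minimize $p^TMy$, and let the second choose $y$ to maximize $p^Ty$. At an equilibrium, the support of $y$ lies in that of $p$, and hence among the least components of $My$. Thus $x$ solves the VIP, and Theorem 2 applies. ∎

A superpolynomial lower bound for algorithms that are also charged for combinatorial work would separate Boolean complexity classes.

**COROLLARY 2.** *The rule of Theorem 1 can be chosen computable in polynomial space. Hence, if $\mathrm P=\mathrm{PSPACE}$, one algorithm solves all admissible instances in a total number of operations polynomial in $m$.*

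PROOF. Add to the signature the minors of $(B,b)$ of orders $n$ and $n+1$. This preserves (3), and admissibility can then be checked from the signature in polynomial space. The sign vectors of $k$ integer polynomials of degree $d$ in $V$ variables, with coefficients of polynomial bit length, can be enumerated in work space $(V\log(kd))^{O(1)}$ [28]. Here this is polynomial in $m$, and coefficients and signs can be recomputed as needed. So the candidates giving each answer can be counted in polynomial space. Let the rule choose the first eligible subproblem in lexicographic order. ∎

Finally, the b-regularity assumed in [3] cannot replace boundedness in Theorem 1. Recall that every point of an LCP is b-regular if all principal submatrices of $A$ are nonsingular.

**PROPOSITION 4.** *For every rule and every $n\ge2$, there is a solvable LCP of order $n$, with all principal submatrices nonsingular, on which Algorithm 1 takes at least $2^{n-1}$ iterations.*

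PROOF. Take $B=-I$ and $b=0$. For $U\subseteq\{1,\dots,n-1\}$, let $f_j(x)=1-x_j$ for $j<n$, and let

$$f_n(x)=-x_n+\frac1{2n}\Big(\frac12-\sum_{j\in U}(1-x_j)-\sum_{j<n,\ j\notin U}x_j\Big).$$

The matrix is triangular with diagonal entries $-1$. The indicator vector of $U$ is a solution.

Given $\alpha$, let $Y=\{j<n: j\notin\alpha\}$. At $\delta=0$ we have $w_j=1+t$ for $1\le j<n$, and ties among these components are broken independently of $U$. The component $w_n$ increases with $t$ and is negative at $t=-1$. At $t=0$ it equals $(\frac12-|Y\triangle U|)/(2n)$.

Thus an answer reveals only whether $Y=U$, and the algorithm can stop only when $Y=U$. In the worst case it must try all $2^{n-1}$ sets. ∎

The exact exponent for computation trees, which lies between 3 and 6, remains open. The hard instances of Theorem 2 are not required to be monotone, and we claim no such bound for monotone problems.
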